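# A CONVERSE TO ROBINSON'S STABILITY THEOREM, HÖLDER EXPONENTS, AND CRITICAL MULTIPLIERS FOR CONE-REDUCIBLE KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Karush–Kuhn–Tucker systems and optimization problems with Lipschitzian derivatives, possibly nonunique multipliers, and $C^2$-cone reducible constraint sets, such as polyhedra and second-order or semidefinite cones. Let the objective be tilted by $a$ and the constraint shifted by $b$, and let $1/2<p\le1$. When the first derivatives are directionally differentiable, we prove that a local solution persists and moves by $O(\|a\|+\|b\|^p)$ if and only if the multiplier set is nonempty and bounded, every multiplier satisfies the second-order sufficient condition, and the multiplier set has an error bound with exponent $2-1/p$. For $p=1$ this is a converse to Robinson's stability theorem. For semidefinite programs satisfying the first two conditions, it gives the worst-case sharp exponent $p=2^\nu/(2^{\nu+1}-1)$, where $\nu$ is the singularity degree of the multiplier system.

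We also show, in the variational setting and without constraint qualifications, that noncriticality of a multiplier, defined through the critical cone, is equivalent to a local primal estimate $O(\|a\|)+o(\|b\|^{1/2})$. At a minimizer admitting an exact penalty, and under directional differentiability, critical multipliers are absent if and only if all multipliers satisfy the second-order sufficient condition.

## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R^m$ be mappings, let $K\subset\mathbb R^m$ be closed and convex, and put $\Psi(x,\lambda)=\Phi(x)+(G'(x))^{\rm T}\lambda$. We are concerned with the Karush–Kuhn–Tucker (KKT) system

$$\Psi(x,\lambda)=a,\qquad \lambda\in N_K(G(x)+b),\tag{1.1}$$

where $N_K$ is the normal cone and $\sigma=(a,b)$ is a canonical perturbation, with $\|\sigma\|=\|a\|+\|b\|$. For $\Phi=f'$, this is the optimality system of the problem

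$$\text{minimize }\ f(x)-\langle a,x\rangle\quad\text{subject to }\ G(x)+b\in K.\tag{1.2}$$

Fix $\bar x$ with $\bar y=G(\bar x)\in K$, and set

$$A=G'(\bar x),\qquad \mathcal N=N_K(\bar y),\qquad \mathcal M=\{\lambda\in\mathcal N\mid\Psi(\bar x,\lambda)=0\}.$$

Thus $\mathcal M$ is the multiplier set for $\sigma=0$. Two assumptions are in force throughout.

**(A1)** $G$ is differentiable near $\bar x$, and $\Phi$ and $G'$ are Lipschitz-continuous near $\bar x$.

**(A2)** $K$ is $C^2$-cone reducible at $\bar y$. That is, near $\bar y$ it coincides with $\{y\mid\Xi(y)\in Q\}$, where $Q\subset\mathbb R^l$ is a closed convex cone, $\Xi$ is of class $C^2$, $\Xi(\bar y)=0$, and $E=\Xi'(\bar y)$ is surjective.

Polyhedra, second-order cones, semidefinite cones and their products satisfy (A2) at every point; see [2, Section 3.4.4] and [4]. The next assumption is used only where stated. It holds, for instance, for twice differentiable data.

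**(A3)** $\Phi$ and $G'$ are directionally differentiable at $\bar x$.

Under Robinson's constraint qualification and quadratic growth, solutions of (1.2) obey a square-root estimate [2, Chapter 4]. The question is when they do better. Call $\omega:\mathbb R_+\to\mathbb R_+$ a *gauge* if it is nondecreasing and $\omega(s)=o(\sqrt s)$ as $s\to0+$. In the following properties, $\bar\lambda$ denotes an element of $\mathcal M$.

**Property 1** (Primal-dual upper Lipschitz stability at $\bar\lambda$). For some $\ell>0$, all solutions $(x,\lambda)$ of (1.1) with $(x,\lambda,\sigma)$ near $(\bar x,\bar\lambda,0)$ satisfy $\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M)\le\ell\|\sigma\|$.

**Property 2** (Primal stability at $\bar\lambda$). For some $\ell>0$ and some gauge $\omega$, all solutions of (1.1) with $(x,\lambda,\sigma)$ near $(\bar x,\bar\lambda,0)$ satisfy

$$\|x-\bar x\|\le\ell\|a\|+\omega(\|b\|).\tag{1.3}$$

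**Property 3** (Stability of optimal solutions). For some $r,\ell>0$ and some gauge $\omega$, and for every small $\sigma$, problem (1.2) with the extra constraint $\|x-\bar x\|\le r$ has at least one global solution satisfying (1.3).

We say that Property 2 or 3 holds *with order* $p\in(1/2,1]$ if $\omega(s)$ can be taken to be a multiple of $s^p$.

**Property 4** (Error bound with exponent $\gamma\in(0,1]$ for the multiplier set at $\bar\lambda$). For $\lambda\in\mathcal N$ near $\bar\lambda$, it holds that $\operatorname{dist}(\lambda,\mathcal M)=O(\|\Psi(\bar x,\lambda)\|^\gamma)$.

For nonlinear programming, Robinson [16] derived upper Lipschitz stability from the Mangasarian–Fromovitz constraint qualification and the second-order sufficient condition (SOSC) at *every* multiplier. Later work [5, 10] replaced SOSC by formally weaker conditions of noncriticality type. Izmailov, Kurennoy and Solodov [8] proved that for equality and inequality constraints, under (A1) alone, Property 1 is equivalent both to the KKT error bound and to noncriticality of $\bar\lambda$. Polyhedrality enters their proof twice: it makes a certain cone closed, and it supplies Property 4 with $\gamma=1$ through Hoffman's lemma. The algorithmic role of critical multipliers is surveyed in [9].

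For nonpolyhedral $K$ and smooth data, Mordukhovich and Sarabi [14] obtained Property 1 from a graphical-derivative form of noncriticality, calmness of the multiplier mapping, and an additional closedness hypothesis; see also [11, 21]. Lipschitz estimates under SOSC and a linear error bound for the multiplier set are also known [19, 2, 14].

The closest converse results require a unique multiplier and assume stability of the primal-dual pair. They are due to Dontchev and Rockafellar [5] for nonlinear programming, and to Ding, Sun and Zhang [4] under (A2); see [13] for a further extension. According to [4], the KKT mapping is robustly isolated calm at a minimizer exactly when SOSC and the strict Robinson constraint qualification hold. For nonunique multipliers, the expansions in [7, 18] and [2, Chapter 4] describe displacements of order $t$ or $t^{1/2}$ along a fixed perturbation direction, for smooth data under constraint qualifications. It is also known that nonpolyhedral constraints can destroy Lipschitz stability despite SOSC [2, Example 4.54].

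Our purpose is to give necessary and sufficient conditions without assuming uniqueness of the multiplier. There are three main results.

* Property 2 is equivalent to noncriticality, and Property 1 is equivalent to noncriticality together with Property 4 for $\gamma=1$ (Theorem 2.1 and Corollary 2.1). No constraint qualification or closedness hypothesis is needed.
* Under (A3), Property 3 holds if and only if $\mathcal M$ is nonempty and bounded and all multipliers satisfy SOSC. It holds with order $p$ if and only if, in addition, Property 4 holds at all multipliers with $\gamma=2-1/p$ (Theorem 3.1).
* At a minimizer admitting an exact penalty, the same relation between $p$ and $\gamma$ governs Property 2 at all multipliers, even if $\mathcal M$ is unbounded. Under (A3), a critical multiplier exists there exactly when some multiplier violates SOSC (Theorem 3.2).

Section 4 makes these criteria explicit for second-order cone and semidefinite constraints.

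We close this section with notation. The polar cone is marked by ${}^\circ$, and $\Pi$ denotes the Euclidean projection. For $\lambda\in\mathcal M$, the contingent derivative $D_\lambda(\xi)$ is the set of all limits of $\Psi(\bar x+t_k\xi,\lambda)/t_k$ with $t_k\to0+$. It is nonempty and compact by (A1), and is a singleton under (A3). With $\mathcal T=T_K(\bar y)$ the tangent cone, the critical cone is

$$\mathcal C=\{\xi\mid A\xi\in\mathcal T,\ \langle\Phi(\bar x),\xi\rangle=0\}.$$

Surjectivity of $E$ gives $\mathcal T=E^{-1}Q$ and $N_K(y)=(\Xi'(y))^{\rm T}N_Q(\Xi(y))$ for $y\in K$ near $\bar y$ [17, Exercise 6.7]. In particular, $\mathcal N=E^{\rm T}Q^\circ$. Recall that $\mu\in N_Q(q)$ is equivalent to $q\in N_{Q^\circ}(\mu)$. By the Lyusternik–Graves theorem, for $(y,q)$ near $(\bar y,0)$ there is $y'$ with

$$\Xi(y')=q,\qquad\|y'-y\|=O(\|\Xi(y)-q\|).\tag{1.4}$$

Consequently, for small $w\in\mathcal T$ there is $y\in K$ with

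$$\Xi(y)=Ew,\qquad y=\bar y+w+O(\|w\|^2).\tag{1.5}$$

Each $\lambda\in\mathcal M$ equals $E^{\rm T}\mu$ for a unique $\mu\in Q^\circ$. Let $\Sigma_\lambda$ be the Hessian of $\langle\mu,\Xi(\cdot)\rangle$ at $\bar y$, so that

$$\langle\mu,\Xi(y)\rangle=\langle\lambda,y-\bar y\rangle+\tfrac12\langle\Sigma_\lambda(y-\bar y),y-\bar y\rangle+o(\|y-\bar y\|^2).\tag{1.6}$$

Put $S_\lambda=A^{\rm T}\Sigma_\lambda A$. By SOSC at $\lambda$ we mean

$$\langle d+S_\lambda\xi,\xi\rangle>0\qquad\forall\,\xi\in\mathcal C\setminus\{0\},\ \forall\,d\in D_\lambda(\xi).\tag{1.7}$$

For twice differentiable data this is the usual condition with the curvature term [2, Section 3.4.4].

## 2 Noncritical multipliers for conic KKT systems

It is observed in [8] that, for smooth nonlinear programs, criticality amounts to the existence of a nonzero stationary point of a quadratic form on the critical cone. This is the description that we extend.

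**Definition 2.1** A multiplier $\bar\lambda\in\mathcal M$ is *critical* if there exist $\xi\in\mathcal C\setminus\{0\}$ and $d\in D_{\bar\lambda}(\xi)$ such that

$$-d-S_{\bar\lambda}\xi\in N_{\mathcal C}(\xi)=\mathcal C^\circ\cap\xi^\perp.\tag{2.1}$$

If no such pair exists, $\bar\lambda$ is *noncritical*.

**Remark 2.1** SOSC implies noncriticality. For polyhedral $K$, one can take $\Xi(y)=y-\bar y$, so that $S_{\bar\lambda}=0$. For equality and inequality constraints, the Farkas lemma then turns Definition 2.1 into the definition of [8]. For nonpolyhedral $K$, our notion differs from that of [14]; see Example 4.2.

**Theorem 2.1** *Under (A1) and (A2), the following statements are equivalent for $\bar\lambda\in\mathcal M$.*

(a) *$\bar\lambda$ is noncritical.*

(b) *For some $\ell>0$, all solutions of (1.1) with $(x,\lambda,\sigma)$ near $(\bar x,\bar\lambda,0)$ satisfy*

$$\|x-\bar x\|\le\ell\left(\|\sigma\|+\sqrt{\|b\|\operatorname{dist}(\lambda,\mathcal M)}\right).\tag{2.2}$$

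(c) *Property 2 holds at $\bar\lambda$.*

**Proof.** Write $\bar\lambda=E^{\rm T}\bar\mu$, $S=S_{\bar\lambda}$ and $\Gamma=EA$. Then $\mathcal C=\{\xi\mid\Gamma\xi\in N_{Q^\circ}(\bar\mu)\}$, and the bipolar theorem gives

$$\mathcal C^\circ=\operatorname{cl}\{s\Gamma^{\rm T}(\mu-\bar\mu)\mid s>0,\ \mu\in Q^\circ\}.\tag{2.3}$$

We need one expansion. Suppose that $t_k\to0+$ and

$$\frac{x^k-\bar x}{t_k}\to\xi,\qquad \frac{\Psi(\bar x+t_k\xi,\bar\lambda)}{t_k}\to d,\qquad y^k=G(x^k)+o(t_k),\qquad \lambda^k=(\Xi'(y^k))^{\rm T}\mu^k\to\bar\lambda .$$

Since $E^{\rm T}$ is injective, $\mu^k\to\bar\mu$, and hence $\lambda^k-\bar\lambda=E^{\rm T}(\mu^k-\bar\mu)+t_k\Sigma_{\bar\lambda}A\xi+o(t_k)$. By (A1), $\Psi(x^k,\lambda^k)=t_kd+A^{\rm T}(\lambda^k-\bar\lambda)+o(t_k)$. Therefore

$$\Psi(x^k,\lambda^k)=t_k(d+S\xi+v^k)+o(t_k),\qquad v^k=\Gamma^{\rm T}(\mu^k-\bar\mu)/t_k.\tag{2.4}$$

*(a) implies (b).* We argue by contradiction, normalizing as in [8, Theorem 2.1]. If (b) fails, there are $\sigma^k=(a^k,b^k)\to0$ and corresponding solutions $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$ such that $t_k=\|x^k-\bar x\|>0$ and

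$$\|\sigma^k\|=o(t_k),\qquad\|b^k\|\operatorname{dist}(\lambda^k,\mathcal M)=o(t_k^2).\tag{2.5}$$

Put $y^k=G(x^k)+b^k$ and $q^k=\Xi(y^k)$. Write $\lambda^k=(\Xi'(y^k))^{\rm T}\mu^k$, where $q^k\in N_{Q^\circ}(\mu^k)$. Along a subsequence, (2.4) holds with some unit vector $\xi$ and some $d\in D_{\bar\lambda}(\xi)$. Moreover,

$$q^k=\Gamma(x^k-\bar x)+O(\|b^k\|+t_k^2).$$

Dividing by $t_k$ and passing to the limit gives $\Gamma\xi\in N_{Q^\circ}(\bar\mu)$, that is, $\xi\in\mathcal C$. Since $a^k=o(t_k)$, relations (2.4) and (2.3) show that $v^k\to v=-d-S\xi\in\mathcal C^\circ$.

Let $E^{\rm T}\hat\mu^k$ be the projection of $\lambda^k$ onto $\mathcal M$. Then

$$\Gamma^{\rm T}\hat\mu^k=\Gamma^{\rm T}\bar\mu,\qquad\langle\mu^k-\hat\mu^k,q^k\rangle\ge0,\qquad\|\mu^k-\hat\mu^k\|=O(\operatorname{dist}(\lambda^k,\mathcal M)+t_k).$$

It follows that

$$t_k\langle v^k,x^k-\bar x\rangle=\langle\mu^k-\hat\mu^k,\Gamma(x^k-\bar x)\rangle\ge-O\big((\operatorname{dist}(\lambda^k,\mathcal M)+t_k)(\|b^k\|+t_k^2)\big).$$

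The right-hand side is $o(t_k^2)$ by (2.5), so $\langle v,\xi\rangle\ge0$. As $v\in\mathcal C^\circ$ and $\xi\in\mathcal C$, we obtain (2.1), contrary to (a).

*(b) implies (c).* Fix a compact neighborhood of $(\bar x,\bar\lambda,0)$ on which (2.2) holds. Let $\delta(s)$ be the supremum of $\operatorname{dist}(\lambda,\mathcal M)$ over the solutions in this neighborhood with $\|\sigma\|\le s$. The function $\delta$ is bounded and nondecreasing. It tends to zero as $s\to0$, by (2.2) and closedness of the graph of $N_K$.

If $\|a\|\ge\|b\|^{1/2}$, the square root in (2.2) is $O(\|a\|)$. Otherwise, it is at most $(\|b\|\,\delta(\|b\|+\|b\|^{1/2}))^{1/2}$. Thus (1.3) holds, with a larger constant in front of $\|a\|$, for the gauge $\omega(s)=\ell s+\ell(s\,\delta(s+\sqrt s))^{1/2}$.

*(c) implies (a).* Suppose that $\xi\ne0$ and $d$ satisfy (2.1), and let $t_k\to0+$ be a sequence defining $d$. We construct solutions of (1.1) violating (1.3). Put $v=-d-S\xi$ and $h=\xi+v$. Then $v=\Pi_{\mathcal C^\circ}(h)$. Let $\mu^k$ minimize

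$$\varphi_k(\mu)=\|h-\Gamma^{\rm T}(\mu-\bar\mu)/t_k\|^2+\|\mu-\bar\mu\|^2$$

over $Q^\circ$, and define $v^k$ as in (2.4).

For fixed $s>0$ and $\mu\in Q^\circ$, the point $\bar\mu+st_k(\mu-\bar\mu)$ lies in $Q^\circ$ for large $k$. The value of $\varphi_k$ there tends to $\|h-s\Gamma^{\rm T}(\mu-\bar\mu)\|^2$. By (2.3),

$$\limsup_{k\to\infty}\varphi_k(\mu^k)\le\operatorname{dist}^2(h,\mathcal C^\circ)=\|\xi\|^2.$$

On the other hand, $v^k\in\mathcal C^\circ$ implies $\varphi_k(\mu^k)\ge\|\xi\|^2+\|v^k-v\|^2+\|\mu^k-\bar\mu\|^2$. Hence $v^k\to v$, $\mu^k\to\bar\mu$, and $\xi^k=h-v^k\to\xi$.

The optimality condition for $\mu^k$ can be written as

$$q^k=t_k\Gamma\xi^k-t_k^2(\mu^k-\bar\mu)\in N_{Q^\circ}(\mu^k).$$

For $x^k=\bar x+t_k\xi^k$ we have $\Xi(G(x^k))=q^k+O(t_k^2)$. By (1.4), there is $y^k$ with $\Xi(y^k)=q^k$ and $b^k=y^k-G(x^k)=O(t_k^2)$. Then $\lambda^k=(\Xi'(y^k))^{\rm T}\mu^k$ belongs to $N_K(y^k)$ and tends to $\bar\lambda$. By (2.4), $a^k=\Psi(x^k,\lambda^k)=o(t_k)$.

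Thus $(x^k,\lambda^k)$ solves (1.1) for $\sigma=(a^k,b^k)$. The right-hand side of (1.3) is $o(t_k)$ for every $\ell$ and every gauge, while $\|x^k-\bar x\|/t_k\to\|\xi\|>0$. So (c) fails. ∎

In particular, criticality does not depend on the reduction chosen in (A2).

**Corollary 2.1** *Assume (A1) and (A2), and let $\bar\lambda\in\mathcal M$.*

(a) *If $\bar\lambda$ is noncritical and Property 4 holds at $\bar\lambda$ with exponent $\gamma$, then Property 2 holds at $\bar\lambda$ with order $1/(2-\gamma)$.*

(b) *Property 1 holds at $\bar\lambda$ if and only if $\bar\lambda$ is noncritical and Property 4 holds at $\bar\lambda$ with exponent 1.*

**Proof.** Take a solution of (1.1) with $(x,\lambda,\sigma)$ near $(\bar x,\bar\lambda,0)$. Put $t=\|x-\bar x\|$ and write $\lambda=(\Xi'(G(x)+b))^{\rm T}\mu$ with $\mu\in Q^\circ$. The point $\tilde\lambda=E^{\rm T}\mu$ lies in $\mathcal N$, and both $\|\tilde\lambda-\lambda\|$ and $\|\Psi(\bar x,\tilde\lambda)\|$ are $O(t+\|\sigma\|)$. Property 4 therefore gives

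$$\operatorname{dist}(\lambda,\mathcal M)=O((t+\|\sigma\|)^\gamma).\tag{2.6}$$

By (2.2), either $t\le2\ell\|\sigma\|$ or $t^2=O(\|b\|t^\gamma)$. This proves (a). Together with (2.6), it also proves sufficiency in (b).

Conversely, Property 1 implies Property 2, and hence noncriticality. It also implies Property 4 with $\gamma=1$, because for $\lambda\in\mathcal N$ the pair $(\bar x,\lambda)$ solves (1.1) with $\sigma=(\Psi(\bar x,\lambda),0)$. ∎

**Remark 2.2** Put $R(x,\lambda)=G(x)-\Pi_K(G(x)+\lambda)$. As in [8, 14], Property 1 is equivalent to the error bound

$$\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M)=O(\|\Psi(x,\lambda)\|+\|R(x,\lambda)\|)\tag{2.7}$$

near $(\bar x,\bar\lambda)$. Indeed, $(x,\lambda+R)$ solves (1.1) with $b=-R$ and $a=\Psi(x,\lambda+R)$, while every solution of (1.1) satisfies $\|R\|\le2\|b\|$.

## 3 Converse results at local minimizers

From now on $\Phi=f'$, and $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$. We call $\bar x$ a *calm local minimizer* if it locally minimizes $f+\rho_0\operatorname{dist}(G(\cdot),K)$ for some $\rho_0>0$; see [3] for this terminology. Such a point has $\mathcal M\ne\emptyset$. Every local solution satisfying Robinson's constraint qualification is a calm local minimizer. By Lemma 3.1 below, so is every point at which one multiplier satisfies SOSC.

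Our tool is the sharp augmented Lagrangian of [17, Chapter 11]. For $\bar\lambda\in\mathcal M$ and $\rho>0$, define

$$\theta(u)=\min_{y\in K}\{\langle\bar\lambda,u-y\rangle+\rho\|u-y\|\},\qquad P_\sigma(x)=f(x)-\langle a,x\rangle+\theta(G(x)+b).\tag{3.1}$$

Let $\mathcal N_\rho$ and $\mathcal M_\rho$ be the intersections of $\mathcal N$ and $\mathcal M$ with the closed ball $B(\bar\lambda,\rho)$.

Since $\langle\bar\lambda,\bar y-y\rangle\ge0$ for $y\in K$, the minimum in (3.1) is attained and $\theta(\bar y)=0$. The function $\theta$ is convex and Lipschitz-continuous, and

$$\theta\le(\rho+\|\bar\lambda\|)\operatorname{dist}(\cdot,K),\qquad\theta\ge(\rho-\|\bar\lambda\|)\operatorname{dist}(\cdot,K)\ \text{ if }\rho\ge\|\bar\lambda\|.\tag{3.2}$$

If $y$ attains the minimum in (3.1), the subdifferential formula for an infimal convolution gives

$$\partial\theta(u)=\{\lambda\in N_K(y)\mid\|\lambda-\bar\lambda\|\le\rho,\ \langle\lambda-\bar\lambda,u-y\rangle=\rho\|u-y\|\}.\tag{3.3}$$

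In particular, $\partial\theta(\bar y)=\mathcal N_\rho$. Furthermore,

$$\theta(\bar y+w)=\max_{\lambda\in\mathcal N_\rho}\langle\lambda,w\rangle+O(\|w\|^2).\tag{3.4}$$

The lower estimate in (3.4) is the subgradient inequality. For the upper one, replace $K$ by $\mathcal T$ in the definition of $\theta$. The resulting function is finite and sublinear, with subdifferential $\mathcal N_\rho$ at zero, so its value at $w$ is the maximum in (3.4). Its minimizer $w'\in\mathcal T$ satisfies $\|w-w'\|\le\|w\|$, by comparison with $0\in\mathcal T$. Applying (1.5) to $w'$ gives the upper estimate.

**Lemma 3.1** *If SOSC holds at $\bar\lambda$, then $\bar x$ is a strict local minimizer of $P_0$ for every $\rho>0$. Hence, by (3.2), it is a calm local minimizer and a strict local solution of (1.2) for $\sigma=0$.*

**Proof.** Otherwise, there are $x^k\to\bar x$ with $t_k=\|x^k-\bar x\|>0$ and $(x^k-\bar x)/t_k\to\xi$, and $y^k\in K$, such that

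$$[L(x^k,\bar\lambda)-L(\bar x,\bar\lambda)]+\langle\bar\lambda,\bar y-y^k\rangle+\rho\|G(x^k)-y^k\|\le0.$$

The first term is $O(t_k^2)$. The other two are nonnegative, so they are $O(t_k^2)$ as well. Thus $(y^k-\bar y)/t_k\to A\xi$ and $\xi\in\mathcal C$.

By (1.6) and $\Xi(y^k)\in Q$, the second term is at least $\frac12t_k^2\langle S_{\bar\lambda}\xi,\xi\rangle+o(t_k^2)$. The first term equals

$$\int_0^{t_k}\langle\Psi(\bar x+s\xi,\bar\lambda),\xi\rangle\,ds+o(t_k^2)\ge\tfrac12t_k^2\min_{d\in D_{\bar\lambda}(\xi)}\langle d,\xi\rangle+o(t_k^2).$$

This contradicts (1.7). ∎

Both converse theorems will be derived from the following condition on $P_\sigma$.

**(S)** There are $r,\ell,\delta>0$ and a gauge $\omega$ such that, whenever $\|\sigma\|\le\delta$, some global minimizer of $P_\sigma$ on $B(\bar x,r)$ satisfies (1.3).

The order of (S) is defined as for Properties 2 and 3. The radius $r$ can be decreased at the expense of $\delta$, so we always take it small enough for (A1) to apply.

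**Lemma 3.2** *If $\bar x$ is a local minimizer of $P_0$ and Property 2 holds at every point of $\mathcal M_\rho$, then (S) holds. If Property 2 holds there with order $p$, then so does (S).*

**Proof.** By compactness of $\mathcal M_\rho$, one pair $(\ell,\omega)$ serves in (1.3) for all solutions with $(x,\lambda,\sigma)$ near $\{\bar x\}\times\mathcal M_\rho\times\{0\}$.

Let $x$ be a local minimizer of $P_\sigma$ with $(x,\sigma)$ near $(\bar x,0)$, and put $t=\|x-\bar x\|$. There is $\lambda\in\partial\theta(G(x)+b)$ with $\Psi(x,\lambda)=a$. This $\lambda$ is close to $\mathcal M_\rho$, since $\partial\theta$ is bounded and has closed graph. Let $y$ attain the minimum defining $\theta(G(x)+b)$, and put $w=G(x)+b-y$. By (3.3), $(x,\lambda)$ solves (1.1) for the perturbation $(a,b-w)$.

Monotonicity of $N_K$ gives $\langle\lambda-\bar\lambda,y-\bar y\rangle\ge0$. Using (3.3) and the identity $(G'(x))^{\rm T}(\lambda-\bar\lambda)=a-\Psi(x,\bar\lambda)$, we obtain

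$$\rho\|w\|\le\langle\lambda-\bar\lambda,G(x)-G(\bar x)+b\rangle\le\rho\|b\|+t\|a\|+O(t^2).$$

In particular, the perturbation $(a,b-w)$ is small, and (1.3) applies to it.

Suppose that $t>2\ell\|a\|$. Then $\|b-w\|\le2\|b\|+\kappa t^2$ for a constant $\kappa$, and therefore

$$t/2<\omega(2\|b\|+\kappa t^2)\le\max\{\omega(4\|b\|),\ \omega(2\kappa t^2)\}.$$

Since $\omega(2\kappa t^2)=o(t)$, we conclude that in all cases

$$\|x-\bar x\|\le2\ell\|a\|+2\omega(4\|b\|).\tag{3.5}$$

For $\sigma=0$, this shows that $P_0$ has no other local minimizers near $\bar x$. Hence $\bar x$ is its unique global minimizer on some ball $B(\bar x,r)$. As $\sigma\to0$, the global minimizers of $P_\sigma$ on this ball tend to $\bar x$. They are therefore unconstrained local minimizers and satisfy (3.5). ∎

The next two lemmas contain the converse arguments. The first exploits the link between quadratic growth and tilt perturbations, familiar from [6], jointly in $x$ and $b$.

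**Lemma 3.3** *Under (A3), condition (S) implies SOSC at every $\lambda\in\mathcal M_\rho$.*

**Proof.** Put $\alpha=\min\{1/(2\ell),\delta/(2r)\}$, and fix $\lambda\in\mathcal M_\rho$ and $\varepsilon>0$. For $c>0$, consider on $B(\bar x,r)\times\mathbb R^m$ the function

$$J(x,b)=f(x)+\theta(G(x)+b)-\langle\lambda,b\rangle+\varepsilon\|b\|+c\|b\|^2-\frac\alpha2\|x-\bar x\|^2.$$

Since $\lambda\in\partial\theta(\bar y)$ and $\Psi(\bar x,\lambda)=0$, there is $\kappa$, independent of $\varepsilon$ and $c$, such that

$$J(x,b)\ge f(\bar x)+\varepsilon\|b\|+c\|b\|^2-\kappa\|x-\bar x\|^2.$$

Thus $J$ has a global minimizer $(x,b)$. Comparing with $J(\bar x,0)=f(\bar x)$ gives

$$\varepsilon\|b\|+c\|b\|^2\le\kappa\|x-\bar x\|^2\le\kappa r^2.\tag{3.6}$$

Put $\sigma=(\alpha(x-\bar x),b)$. For large $c$ we have $\|\sigma\|\le\delta$. For every $x'\in B(\bar x,r)$,

$$P_\sigma(x')-P_\sigma(x)=J(x',b)-J(x,b)+\frac\alpha2\|x'-x\|^2.$$

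So $x$ is the *only* global minimizer of $P_\sigma$ on the ball, and (S) applies to it. By the choice of $\alpha$, we get $\|x-\bar x\|\le2\omega(\|b\|)$.

Now (3.6) gives $\varepsilon\|b\|\le4\kappa\,\omega(\|b\|)^2$, and also shows that $\|b\|$ is arbitrarily small for large $c$. As $\omega(s)^2=o(s)$, a sufficiently large $c$ forces $b=0$ and $x=\bar x$. For this $c$, we have $J\ge f(\bar x)$ everywhere.

Take $\xi\in\mathcal C$. By (1.5), there are $y_t\in K$ with $\Xi(y_t)=tEA\xi$ and $y_t=\bar y+tA\xi+O(t^2)$. The vector $b_t=y_t-G(\bar x+t\xi)$ satisfies $\|b_t\|\le\kappa_1t^2$, with $\kappa_1$ independent of $\varepsilon$. Since $\langle\lambda,A\xi\rangle=0$, formula (1.6) gives

$$\langle\lambda,\bar y-y_t\rangle=\tfrac12t^2\langle S_\lambda\xi,\xi\rangle+o(t^2).$$

By (A3), $D_\lambda(\xi)=\{d\}$ and $L(\bar x+t\xi,\lambda)-L(\bar x,\lambda)=\frac12t^2\langle d,\xi\rangle+o(t^2)$. Using $\theta(y_t)\le0$, we find

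$$0\le J(\bar x+t\xi,b_t)-f(\bar x)\le\tfrac12t^2\big(\langle d+S_\lambda\xi,\xi\rangle-\alpha\|\xi\|^2+2\varepsilon\kappa_1\big)+o(t^2).$$

Letting first $t\to0$ and then $\varepsilon\to0$ yields $\langle d+S_\lambda\xi,\xi\rangle\ge\alpha\|\xi\|^2$. ∎

**Lemma 3.4** *If (S) holds with order $p\in(1/2,1]$, even if only for $a=0$, then*

$$\operatorname{dist}(\lambda,\mathcal M_\rho)=O(\|\Psi(\bar x,\lambda)\|^{2-1/p})\qquad\text{for }\lambda\in\mathcal N_\rho.$$

**Proof.** Define the positively homogeneous function

$$\varphi(z,b)=\max_{\lambda\in\mathcal N_\rho}\{\langle\Psi(\bar x,\lambda),z\rangle+\langle\lambda,b\rangle\}.$$

By (A1) and (3.4),

$$P_{(0,b)}(\bar x+z)=f(\bar x)+\varphi(z,b)+O(\|z\|^2+\|b\|^2).\tag{3.7}$$

Fix a unit vector $e\in\mathbb R^m$. The constants $t_0\in(0,1]$ and $\kappa_i$ below do not depend on $e$. For $0<t\le t_0$, choose a minimizer $\bar x+z_t$ of $P_{(0,te)}$ on $B(\bar x,r)$ with $\|z_t\|\le\kappa_1t^p$. Put $\psi(t)=\varphi(z_t,te)/t$.

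Compare this minimizer with the point $\bar x+2z_{t/2}$. By (3.7) and homogeneity,

$$\psi(t)\le\psi(t/2)+\kappa_2t^{2p-1}.\tag{3.8}$$

Comparing it instead with $\bar x+tz$, for any fixed $z$, gives $\limsup_{t\to0}\psi(t)\le\varphi(z,e)$. Since $\mathcal N_\rho$ is convex and compact, the minimax theorem yields

$$\inf_z\varphi(z,e)=\max_{\lambda'\in\mathcal M_\rho}\langle\lambda',e\rangle.$$

As $2p>1$, we can sum (3.8) over $t,t/2,t/4,\dots$ to obtain

$$\psi(t)\le\max_{\lambda'\in\mathcal M_\rho}\langle\lambda',e\rangle+\kappa_3t^{2p-1}.$$

Now take $\lambda\in\mathcal N_\rho\setminus\mathcal M_\rho$, and let $e$ be the direction of $\lambda-\Pi_{\mathcal M_\rho}(\lambda)$. The definition of $\varphi$ gives $\psi(t)\ge\langle\lambda,e\rangle-\kappa_1\|\Psi(\bar x,\lambda)\|t^{p-1}$. Consequently,

$$\operatorname{dist}(\lambda,\mathcal M_\rho)=\langle\lambda,e\rangle-\max_{\lambda'\in\mathcal M_\rho}\langle\lambda',e\rangle\le\kappa_1\|\Psi(\bar x,\lambda)\|t^{p-1}+\kappa_3t^{2p-1}.$$

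If $\|\Psi(\bar x,\lambda)\|^{1/p}\le t_0$, take this number as $t$. Otherwise the required bound follows from $\operatorname{dist}(\lambda,\mathcal M_\rho)\le\rho$. ∎

**Theorem 3.1** *Let $\Phi=f'$, and assume (A1)–(A3).*

(a) *Property 3 holds if and only if $\mathcal M$ is nonempty and bounded and SOSC holds at every $\lambda\in\mathcal M$.*

(b) *For $p\in(1/2,1]$, Property 3 holds with order $p$ if and only if the conditions in (a) hold and Property 4 holds at every $\lambda\in\mathcal M$ with exponent $2-1/p$.*

*In either case, for small $r$ the estimate holds for all global solutions of the localized problems.*

**Proof.** *Necessity.* Let $x_\sigma$ be the solutions provided by Property 3. If $\eta\in\mathcal N\cap\ker A^{\rm T}$ were a unit vector, then for $\sigma=(0,t\eta)$ we would have

$$0\ge\langle\eta,G(x_\sigma)+t\eta-\bar y\rangle=t+O(\omega(t)^2)=t+o(t),$$

which is impossible. Hence $\mathcal N\cap\ker A^{\rm T}=\{0\}$. This is Robinson's constraint qualification. Since $x_0=\bar x$ is a local solution, $\mathcal M$ is nonempty and bounded.

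By metric regularity under this qualification [2, Theorem 2.87], there is $\kappa$ such that, for $(x,b)$ near $(\bar x,0)$, some $x'$ satisfies

$$G(x')+b\in K,\qquad\|x'-x\|\le\kappa\operatorname{dist}(G(x)+b,K).$$

Let $\kappa_1$ be a Lipschitz constant of $f-\langle a,\cdot\rangle$ near $\bar x$ for all $\|a\|\le1$. Fix $\bar\lambda\in\mathcal M$, and choose $\rho\ge\|\bar\lambda\|+\kappa\kappa_1$ so that $\mathcal M$ lies in the interior of $B(\bar\lambda,\rho)$. By (3.2), for $(x,\sigma)$ near $(\bar x,0)$,

$$P_\sigma(x)\ge f(x')-\langle a,x'\rangle\ge f(x_\sigma)-\langle a,x_\sigma\rangle=P_\sigma(x_\sigma).$$

Thus (S) holds on a smaller ball, with the same gauge. Lemmas 3.3 and 3.4 give the asserted conditions.

*Sufficiency.* The recession cone of the nonempty bounded set $\mathcal M$ is $\mathcal N\cap\ker A^{\rm T}$, so Robinson's constraint qualification holds. By Lemma 3.1, $\bar x$ is the unique solution of the unperturbed problem on $B(\bar x,r)$ for small $r$.

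By metric regularity, the perturbed problems have feasible points within $O(\|b\|)$ of $\bar x$. Hence their global solutions on this ball exist and tend to $\bar x$ as $\sigma\to0$. The constraint qualification persists, so these solutions have uniformly bounded multipliers, whose distance to $\mathcal M$ tends to zero.

All points of the compact set $\mathcal M$ are noncritical. Covering $\mathcal M$ by finitely many of the neighborhoods from Theorem 2.1 proves (a). Using Corollary 2.1(a) instead proves (b). ∎

The counterpart for KKT systems allows $\mathcal M$ to be unbounded.

**Theorem 3.2** *Let $\Phi=f'$, assume (A1) and (A2), and let $\bar x$ be a calm local minimizer. Let $p\in(1/2,1]$ and $\gamma=2-1/p$.*

(a) *Under (A3), all multipliers are noncritical if and only if all multipliers satisfy SOSC.*

(b) *Property 2 holds with order $p$ at every multiplier if and only if every multiplier is noncritical and satisfies Property 4 with exponent $\gamma$. For $p=1$, this is also equivalent to Property 1 at every multiplier.*

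(c) *If a given $\bar\lambda\in\mathcal M$ satisfies SOSC, then Property 2 holds at $\bar\lambda$ with order $p$ if and only if Property 4 holds at $\bar\lambda$ with exponent $\gamma$.*

**Proof.** Sufficiency in (a) is Remark 2.1, and in (b) and (c) it is Corollary 2.1(a).

For necessity in (a) and (b), fix any $\bar\lambda\in\mathcal M$. By calmness and (3.2), $\bar x$ is a local minimizer of $P_0$ for all large $\rho$. In (a), Theorem 2.1 and Lemma 3.2 give (S), and Lemma 3.3 gives SOSC on $\mathcal M_\rho$. In (b), noncriticality follows from Theorem 2.1, and Lemmas 3.2 and 3.4 give the error bound on $\mathcal N_\rho$. Since $\rho$ is arbitrarily large, both conclusions hold at all multipliers. The last assertion of (b) is Corollary 2.1(b).

In (c), Property 2 with order $p$ at $\bar\lambda$ extends to $\mathcal M_\rho$ for small $\rho>0$. Apply Lemmas 3.1, 3.2 and 3.4 with this $\rho$. ∎

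For polyhedral $K$, Hoffman's lemma gives Property 4 with $\gamma=1$. We can therefore add a fourth item to the three equivalent properties of [8].

**Corollary 3.1** *Let $K$ be polyhedral, let $\Phi=f'$, assume (A1) and (A3), and let $\bar x$ be a calm local minimizer. The following are equivalent:*

1. *Property 1 holds at every multiplier.*
2. *The error bound (2.7) holds at every multiplier.*
3. *There are no critical multipliers.*
4. *Every multiplier satisfies SOSC.*

**Remark 3.1** If one multiplier is known to satisfy SOSC, item 4 follows from item 3 by connectedness of $\mathcal M$. However, a minimizer may have no multiplier satisfying even the second-order necessary condition, despite quadratic growth and the Mangasarian–Fromovitz constraint qualification [1]. Corollary 3.1 shows that every such example has a critical multiplier.

**Remark 3.2** Neither calmness nor (A3) can be omitted from Theorem 3.2(a). For the problem of minimizing $-x^2$ subject to $x^3=0$, all multipliers at the solution $\bar x=0$ are noncritical, and none satisfies SOSC.

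As for (A3), take no constraints and let $f=r^2e^{\sin\beta}$, where $\beta=\phi-3\ln r$ and $(r,\phi)$ are polar coordinates on $\mathbb R^2$. The gradient is Lipschitz-continuous, with radial and angular components $re^{\sin\beta}(2-3\cos\beta)$ and $re^{\sin\beta}\cos\beta$. Its norm is at least a positive multiple of $r$, so noncriticality holds at the minimizer $0$. But (1.7) fails along sequences with $\cos\beta=1$.

## 4 Second-order cone and semidefinite constraints

Assume that $\mathcal M\ne\emptyset$. Let $F$ be the smallest face of $\mathcal N$ containing $\mathcal M$, and let $\lambda^0$ be in the relative interior of $\mathcal M$. Then $\lambda^0$ is in the relative interior of $F$. Consider the condition

$$T_{\mathcal N}(\lambda^0)\cap\ker A^{\rm T}\subset\operatorname{span}F.\tag{4.1}$$

Conditions of this kind appear in Pataki's work on closedness of linear images of cones [15]. Condition (4.1) holds under strict complementarity, where $F=\mathcal N$. If $\mathcal M=\{\lambda^0\}$, then $\ker A^{\rm T}\cap\operatorname{span}F=\{0\}$, and (4.1) becomes the dual form of the strict Robinson constraint qualification.

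**Corollary 4.1** *Let $K$ be a product of polyhedral, second-order and semidefinite cones, let $\Phi=f'$, and assume (A1) and (A3). Then Property 3 holds with order 1 if and only if $\mathcal M$ is nonempty and bounded, every multiplier satisfies SOSC, and (4.1) holds.*

**Proof.** By Theorem 3.1, it suffices to show that (4.1) is equivalent to Property 4 with $\gamma=1$ at every multiplier.

Let Property 4 hold, and take $\eta\in T_{\mathcal N}(\lambda^0)\cap\ker A^{\rm T}$. There are points $\lambda^0+t\eta+o(t)\in\mathcal N$, at which $\Psi(\bar x,\cdot)$ is $o(t)$. They lie within $o(t)$ of $\mathcal M\subset F$. Hence $\eta\in\operatorname{span}F$.

Conversely, assume (4.1). We claim that

$$\operatorname{dist}(\eta,\operatorname{span}F)=O(\|A^{\rm T}\eta\|)\qquad\text{for }\eta\in T_{\mathcal N}(\lambda^0).\tag{4.2}$$

Otherwise, take $\eta^k$ in this cone at unit distance from $\operatorname{span}F$, with $A^{\rm T}\eta^k\to0$. The cone contains $\operatorname{span}F$, so the components of $\eta^k$ orthogonal to $\operatorname{span}F$ accumulate at a unit vector $\eta$ of the cone. Moreover, $A^{\rm T}\eta\in A^{\rm T}(\operatorname{span}F)$. Adding a suitable element of $\operatorname{span}F$ to $\eta$ contradicts (4.1).

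Let $\lambda$ range over a bounded subset of $\mathcal N$, and put $\varepsilon=\|\Psi(\bar x,\lambda)\|$. Applying (4.2) to $\lambda-\lambda^0$ gives $\operatorname{dist}(\lambda,\operatorname{span}F)=O(\varepsilon)$. The cone $K^\circ$ is amenable [12], meaning that on the span of any of its faces, the distance to that face is bounded by a multiple of the distance to $K^\circ$. Since $F$ is such a face, there is $\lambda^1\in F$ with $\|\lambda^1-\lambda\|=O(\varepsilon)$.

By linear algebra, there is $\lambda^2\in\operatorname{span}F$ with $\Psi(\bar x,\lambda^2)=0$ and $\delta=\|\lambda^2-\lambda^1\|=O(\varepsilon)$. Choose $r_0>0$ with $B(\lambda^0,r_0)\cap\operatorname{span}F\subset F$, and put $\tau=\delta/(\delta+r_0)$. By convexity, $(1-\tau)\lambda^2+\tau\lambda^0\in F$. This point belongs to $\mathcal M$ and is within $O(\varepsilon)$ of $\lambda$. ∎

For a unique multiplier, Corollary 4.1 shows that the conditions of [4] already follow from Lipschitz behavior of the primal optimal solutions.

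When (4.1) fails, we can use Sturm's theorem [20]; see also [12]. Suppose that an affine set meets the semidefinite cone. Its singularity degree $\nu$ is the least number of facial reduction steps needed to reach the smallest face containing the intersection. The theorem states that, on bounded subsets of the cone, the distance to the intersection is bounded by a multiple of the distance to the affine set raised to the power $2^{-\nu}$.

**Corollary 4.2** *Let $K$ be the cone of negative semidefinite matrices, let $\Phi=f'$, and assume (A1) and (A3). Suppose that $\mathcal M$ is nonempty and bounded and that every multiplier satisfies SOSC. If the system $\Psi(\bar x,\lambda)=0$, $\lambda\in\mathcal N$ has singularity degree $\nu$, then Property 3 holds with order*

$$p=\frac{2^\nu}{2^{\nu+1}-1}.$$

**Proof.** Within its span, $\mathcal N$ is a positive semidefinite cone. Sturm's theorem gives Property 4 with $\gamma=2^{-\nu}$, and Theorem 3.1(b) applies. ∎

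We finish with three examples. In each, $K$ is the cone of negative semidefinite matrices, $G$ is linear, and $\bar x=0$. Thus $\Xi$ can be taken to be the identity, and $\mathcal N$ is the positive semidefinite cone.

**Example 4.1** The exponents $2/3,4/7,8/15,\dots$ in Corollary 4.2 cannot be improved. Let $\nu\ge1$, $n=\nu+1$ and $f(x)=\frac12\|x\|^2-x_n$. Let $G(x)=\sum_{i=1}^nx_iG_i$, where the symmetric $n\times n$ matrices $G_i$ are determined by

$$\langle G_1,\lambda\rangle=\lambda_{11},\qquad\langle G_i,\lambda\rangle=\lambda_{ii}-\lambda_{i-1,n}\quad(2\le i\le\nu),\qquad\langle G_n,\lambda\rangle=\lambda_{nn}.$$

The multiplier equations force the first $\nu$ rows of $\lambda$ to vanish, one after another. Hence $\mathcal M=\{\operatorname{diag}(0,\dots,0,1)\}$, the singularity degree is at most $\nu$, and SOSC holds.

For $\lambda=uu^{\rm T}$ with $u=(\varepsilon^{1/2},\varepsilon^{1/4},\dots,\varepsilon^{2^{-\nu}},1)$, we have $\|\Psi(0,\lambda)\|=\varepsilon$ and $\operatorname{dist}(\lambda,\mathcal M)\ge\varepsilon^{2^{-\nu}}$. So the singularity degree is exactly $\nu$, and the best exponent in Property 4 is $2^{-\nu}$. By Theorem 3.1(b), the best order in Property 3 is $2^\nu/(2^{\nu+1}-1)$.

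**Example 4.2** Corollary 2.1(b) is false for the notion of noncriticality used in [14]. Let

$$f(x)=x_1x_2,\qquad G(x)=-\begin{pmatrix}0&x_1\\x_1&x_2\end{pmatrix},\qquad\bar\lambda=0.$$

Here $\Psi(x,\lambda)=(x_2-2\lambda_{12},\,x_1-\lambda_{22})$ and $\mathcal M=\{\operatorname{diag}(s,0)\mid s\ge0\}$, so Property 4 holds with $\gamma=1$. The critical cone is $\{0\}\times\mathbb R_+$. The vector $\xi=(0,1)$, with $d=(1,0)$, satisfies (2.1). Hence Property 1 fails.

Criticality in the sense of [14] would require a positive semidefinite $\eta$ with $\langle\eta,A\xi\rangle=0$ and $d+A^{\rm T}\eta=0$. The first equality forces $\eta_{22}=\eta_{12}=0$, so that $A^{\rm T}\eta=0$, and the second cannot hold. Thus $\bar\lambda$ is noncritical in that sense.

**Example 4.3** Minimality is essential for deducing the dual estimate from the primal one. Let $G(x)=\operatorname{diag}(x_1,x_2)$ and $f(x)=-\frac12x_1^2-x_2$. The origin is stationary but is not a local minimizer. The multiplier system is that of Example 4.1 with $\nu=1$, so Property 4 fails for $\gamma=1$, and hence so does Property 1.

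Nevertheless, every solution of (1.1) satisfies $-a_1\le x_1\le-b_{11}$. Complementarity gives $(x_2+b_{22})\lambda_{22}=-b_{12}\lambda_{12}$, where $\lambda_{22}=1+a_2$. Thus Property 2 holds with order 1 at the unique multiplier.
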